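# KERNEL ROUGHNESS AND THE WORST-CASE COVERAGE ERROR OF WILD BOOTSTRAP CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

Neumann and Polzehl bounded the coverage error of their wild bootstrap band of uniform size by nearly $(nh)^{-1/2}$, plus a bias term. We study how far the first term can be reduced when $h$ and $1/(nh)$ tend to zero at polynomial rates. To a compactly supported kernel of bounded variation we attach an index $\gamma\in[1/2,1]$, equal to $1$ for Lipschitz kernels, and we reduce the term to nearly $(nh)^{-\gamma}$. The errors must be independent, with all moments bounded and variances bounded below. They may be skewed or lattice valued, and the design may be clustered. For every $\gamma$ we construct a continuous unimodal kernel for which the exponent $\gamma$ is attained along a subsequence. For a continuous kernel of unbounded variation, the coverage with Gaussian multipliers can tend to zero along a subsequence.

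*Keywords:* Nonparametric regression; confidence bands; wild bootstrap; coverage error; Cramér's condition; Gaussian measure of polyhedra

*Mathematics Subject Classification:* Primary: 62G15; Secondary: 62G09, 60F05

## 1. INTRODUCTION

A simultaneous confidence band should contain the whole regression curve with a prescribed probability, and its value depends on how nearly it does so. Calibration by the extreme value limit of Bickel and Rosenblatt (1973), as in Eubank and Speckman (1993), leaves an error that decays only logarithmically (Hall, 1991). Neumann and Polzehl (1998), called NP below, used the wild bootstrap of Wu (1986) instead. Apart from a bias term they obtained the bound $O(n^\delta(nh)^{-1/2})$, allowing for clustered design points and for error laws that change arbitrarily from point to point.

Later work on Gaussian couplings has greatly widened the scope of such bands; see Chernozhukov, Chetverikov and Kato (2014), Cattaneo and Yu (2024), and Cattaneo, Masini and Underwood (2026). We know of no improvement of the exponent $1/2$ in the setting of NP.

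One might expect the exponent $1$, because skewness cancels in two-sided statements. Edgeworth expansions were used by Hall (1993) for density bands and by Calonico, Cattaneo and Farrell (2022) for pointwise intervals under random sampling. Koike (2026) expanded the bootstrap coverage probability for high-dimensional maxima, assuming an invertible covariance matrix and Stein kernels. These results do not apply here. The design is fixed, the errors may be binary, and the covariance matrix of the estimator on a fine grid is singular or nearly so.

We show that the worst-case exponent for the band of uniform size is a roughness index of the kernel. For Lipschitz kernels the first term in the bound of NP can be squared, with no Cramér condition and no smoothness of the variances or the design. Among continuous unimodal kernels every exponent in $[1/2,1]$ occurs, so their bound is sharp over that class. The examples can be taken with smooth error densities of zero skewness. As with the overshoot of a random walk (Siegmund, 1979), the maximum responds to individual errors. We also show that continuity of the kernel, which is the regularity stated in NP, does not even ensure consistency.

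The upper bound rests on a trace inequality for a Gaussian vector conditioned on a polyhedron, and on a replacement argument that carries Gaussian smoothing from one block of observations to the next. Several ideas are borrowed. Unequal weights are known to remove lattice effects in a single sum (Albers, Bickel and van Zwet, 1976; Klartag and Sodin, 2012). Moment matching by laws with a Gaussian component is used in Zhilova (2020), cumulant expansions in Barbour (1986), and dyadic decompositions in Komlós, Major and Tusnády (1975).

We do not treat the studentized band or improve the bias term. The lower bounds use specially constructed kernels, and we claim none for a particular standard kernel. All proofs are in Section 4.

## 2. THE BAND AND THE MAIN RESULT

Let $Y_i=m(x_i)+\varepsilon_i$, with nonrandom $0\le x_1\le\dots\le x_n\le1$, and put $N=nh$. The first three assumptions are those of NP.

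$(A_E)$ The $\varepsilon_i$ are independent and centered, $v_i=E\varepsilon_i^2\ge v_{\inf}>0$, and $E|\varepsilon_i|^M\le C(M)$ for all $i,M$.

$(A_D)$ Every interval $I\subset[0,1]$ contains between $C_1(n|I|-\log n)$ and $C_2(n|I|+\log n)$ design points, where $C_1>0$.

$(A_S)$ $m\in C^r[0,1]$.

$(A_K)$ The kernel $K\ge0$ has bounded variation, vanishes outside $[-1,1]$, and is bounded away from zero near $0$.

$(A_h)$ $n^{-1+\epsilon_0}\le h\le n^{-\epsilon_0}$ for some $\epsilon_0>0$.

Let $\hat m(x)=\sum w_i(x)Y_i$ be the local polynomial estimator of degree $p$, and let $k=\min\{r,p+1\}$. By $(A_D)$ the local design matrices, divided by $N$, are uniformly positive definite. Thus $Nw_i(x)$ equals $K(u_i)$ times a polynomial in $u_i=(x-x_i)/h$ with bounded coefficients. Uniformly in $x$,
$$\sum_i w_i(x)=1,\qquad w_i(x)=O(N^{-1}),\qquad \#\{i:w_i(x)\ne0\}=O(N),\tag{2.1}$$
and the bias is $O(h^k)$.

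The bootstrap errors $\varepsilon_i^*$ are the residuals $\hat\varepsilon_i=Y_i-\hat m(x_i)$ times independent multipliers, which are either standard normal or random signs. Let $t_\alpha^*$ be the conditional $(1-\alpha)$-quantile of $\sup_x|\sum w_i(x)\varepsilon_i^*|$, for fixed $\alpha\in(0,1)$. The coverage probability is
$$\pi_n=P\big(|\hat m(x)-m(x)|\le t_\alpha^*\ \text{ for all }x\in[0,1]\big).$$

**Definition 2.1** The *index* $\gamma(K)$ is the supremum of all $\gamma\le1$ for which
$$\sup_{0<\epsilon\le1}\ \epsilon^{1/2-\gamma}\Big(\sum_{j\in\mathbb Z}\operatorname{osc}\big(K;[j\epsilon,(j+1)\epsilon]\big)^2\Big)^{1/2}<\infty.\tag{2.2}$$

Bounded variation implies (2.2) with $\gamma=1/2$. Lipschitz kernels, such as the triangular, Epanechnikov and triweight kernels, have index $1$. The kernel $(1-u^2)_+^s$ has index $\min\{1,1/2+s\}$.

**THEOREM 2.1** *Assume $(A_E)$, $(A_D)$, $(A_S)$, $(A_K)$, $(A_h)$. For both kinds of multipliers and every $\delta>0$,*
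$$\pi_n=1-\alpha+O\big(n^\delta(nh)^{-\gamma(K)}+(nh)^{1/2}(\log n)^{1/2}h^k\big).$$
*The second term can be omitted if $m$ is a polynomial of degree at most $p$.*

For a Lipschitz kernel, the choice $h\asymp n^{-3/(2k+3)}$ gives an error of nearly $n^{-2k/(2k+3)}$. The best rate obtainable from the bound of NP is $n^{-k/(2k+2)}$. For $k=3$ the exponent rises from $3/8$ to $2/3$.

### 2.1. Gaussian Measures of Polyhedra

Let $\xi$ be standard normal in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm tr}$ for the trace norm.

**LEMMA 2.1** *Let $L\ge2$ and $d\le e^L$. If $\mathcal P$ is an intersection of at most $e^L$ closed half-spaces and $P(\xi\in\mathcal P)\ge e^{-L}$, then, with an absolute constant $C$,*
$$\big\|E(\xi\xi^{\top}-I\mid \xi\in\mathcal P)\big\|_{\rm tr}\le CL^4 .$$

Logarithmic bounds for the unnormalized trace appear in De, Nadimpalli and Servedio (2024). We need the conditional form because we apply it to facets of small probability.

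**LEMMA 2.2** *Let $d\le n$, and let the polyhedron $\mathcal P\subset\mathbb R^d$ have nonempty interior and at most $n^C$ facets $F$, with outer unit normals $\nu_F$. Put $\Gamma(y)=P(\xi+y\in\mathcal P)$. Uniformly in $y$ and $u$,*
$$|\partial_u\Gamma(y)|+\|\nabla^2\partial_u\Gamma(y)\|_{\rm tr}=O\big((\log n)^5\big)\max_F|\langle\nu_F,u\rangle|.$$

### 2.2. Normal Approximation and the Bootstrap Quantile

Fix $\gamma\in[1/2,1]$ satisfying (2.2). Let $B=\lceil n^\beta\rceil$, where $\beta>0$ is small. We write $U\lesssim u$, or $U=O^*(u)$, if $|U|\le CB^{C_0}u$ with an exponent $C_0$ that **does not depend on $\beta$**. For random $U$ this is required *with high probability*, meaning probability $1-O(n^{-2})$.

Let $D$ be the power of two in $(n/(2B^3),n/B^3]$. Split $\{1,\dots,n\}$ into consecutive *blocks* $I_1,\dots,I_D$, each consisting of $B^2$ consecutive *cells* of between $B$ and $2B$ indices. We consider variables
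$$\Lambda=B^{-3/2}\sum_{l}q_l\sum_{i\in I_l}(\varepsilon_i^2-v_i),\qquad |q|\lesssim N^{-1/2},\quad \max_l|q_l|\lesssim N^{-\gamma},\tag{2.3}$$
with nonrandom $q\in\mathbb R^D$.

For nonrandom *profiles* $\rho_\pm:[0,1]\to[C^{-1},C]$, which may depend on $n$, and for $e\in\mathbb R^n$, put
$$Z_e(x)=N^{1/2}\sum_iw_i(x)e_i,\qquad T(e)=\sup_x\max\Big\{\frac{Z_e(x)}{\rho_+(x)},\frac{-Z_e(x)}{\rho_-(x)}\Big\}.$$
Let $\varepsilon^G$ have independent $N(0,v_i)$ coordinates. Both propositions assume $(A_E)$, $(A_D)$, $(A_K)$ and $(A_h)$.

**PROPOSITION 2.1** *Suppose that $\rho_+=\rho_-$, or that $E\varepsilon_i^3=0$ for all $i$. For $\Lambda$ as in (2.3) and fixed $t_1>0$,*
$$\sup_{t\ge t_1}\big|P(T(\varepsilon)\le t+\Lambda)-P(T(\varepsilon^G)\le t)\big|\lesssim N^{-\gamma}.$$

**PROPOSITION 2.2** *Let $\rho_+=\rho_-$, and let $t_0$ be the $(1-\alpha)$-quantile of $T(\varepsilon^G)$. Let the residuals come from any linear smoother that satisfies (2.1) and has bias $O(N^{-1/2})$. There are $\Lambda$ as in (2.3) and a nonrandom $\Delta\lesssim N^{-\gamma}$ such that, with high probability,*
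$$P^*(T(\varepsilon^*)\le t_0+\Lambda-\Delta)+N^{-1}\le1-\alpha\le P^*(T(\varepsilon^*)\le t_0+\Lambda+\Delta),$$
*where $P^*$ is conditional on the data.*

## 3. EXAMPLES

In this section $x_i=i/n$, $m=0$, $h=n^{-\lambda}$, and the errors are i.i.d. The kernels are continuous and are positive exactly on $(-1,1)$, as NP require.

**THEOREM 3.1** *Fix $\gamma\in[1/2,1]$, $\lambda\in(0,1/3)$, $p\ge0$ and $\alpha$. Let $E\varepsilon_1=E\varepsilon_1^3=0$, and let the support of $\varepsilon_1$ have extreme points $-A_-$ and $A_+$, where $0<A_-<A_+<\infty$. There is a continuous, symmetric, unimodal kernel of index $\gamma$ such that, for both kinds of multipliers and infinitely many $n$,*
$$\pi_n\ge1-\alpha+(nh)^{-\gamma}(\log n)^{-2}.$$

One admissible law puts masses $10/27,\ 16/27,\ 1/27$ on $-1,\ 1/2,\ 2$. Its convolution with a smooth symmetric density of compact support is also admissible. Hence Cramér's condition would not improve the exponent in Theorem 2.1.

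**THEOREM 3.2** *Fix $\lambda\in(0,1)$ and $\alpha$. Let $p=0$, let the errors be random signs, and let the multipliers be Gaussian. There is a continuous kernel for which $\liminf\pi_n=0$.*

For $\lambda>1/3$ the bound in Theorem 2.2 of NP tends to zero, so that theorem needs a further condition on $K$. Their proof uses a bound on $w_i(x)-w_{i+1}(x)$ that does not follow from continuity. Our Theorem 2.1 shows that, under $(A_h)$, bounded variation suffices.

## 4. PROOFS

Positive constants $c,C$ may change from line to line. High-probability bounds for polynomially many linear or quadratic forms in the errors follow from the moment inequalities of Whittle (1960) and Markov's inequality. We use four facts about a standard normal $\xi$ and a closed convex set $\mathcal P$ of positive probability.

(a) Marginals of log-concave functions are log-concave (Prékopa, 1973).

(b) $\operatorname{cov}(\xi\mid\xi\in\mathcal P)\preceq I$ (Brascamp and Lieb, 1976).

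(c) The squared quadratic Wasserstein distance between the law of $\xi$ and its law given $\xi\in\mathcal P$ is at most $-2\log P(\xi\in\mathcal P)$ (Talagrand, 1996).

(d) An intersection of $M\ge2$ half-spaces has Gaussian surface area at most $\sqrt{2\log M}+2$ (Nazarov; see Klivans, O'Donnell and Servedio, 2008).

***Proof of Lemma 2.1*** Let $b=E(\xi\mid\xi\in\mathcal P)$, so that $|b|^2\le2L$ by (c). The function $\psi(\tau)=\log P(\xi\in\tau\mathcal P)$ is concave by (a), and $\psi'(1)=d-E(|\xi|^2\mid\xi\in\mathcal P)$. By (b), the trace norm is at most $2|b|^2+\psi'(1)$. By concavity it suffices to prove
$$P(\sigma\xi\in\mathcal P)\ge e^{-CL^3}\qquad\text{for }\sigma=1+1/L.\tag{4.1}$$

Let $\Pi y$ be the point of $\mathcal P$ nearest to $y$. Let $F(y)$ be the face containing $\Pi y$ in its relative interior, and let $\nu(y)$ be its codimension. Write $E_F$ for the linear space orthogonal to a face $F$. The Lipschitz field $y-\Pi y$ lies in $E_{F(y)}$ and has divergence $\nu(y)$ almost everywhere (compare Meyer and Woodroofe, 2000). For $R(\sigma)=E\operatorname{dist}^2(\sigma\xi,\mathcal P)$, Gaussian integration by parts gives
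$$R'(\sigma)=2E\langle\xi,\sigma\xi-\Pi(\sigma\xi)\rangle=2\sigma E\nu(\sigma\xi).$$

There are at most $e^{\nu L}$ faces of codimension $\nu$. For each of them the projection $\xi_F$ of $\xi$ on $E_F$ satisfies $Ee^{|\xi_F|^2/4}=2^{\nu/2}$. Hence $E\max_F(|\xi_F|^2-CL\operatorname{codim}F)\le C$, and the Cauchy–Schwarz inequality yields
$$\sigma E\nu\le R^{1/2}(CL\,E\nu+C)^{1/2}.$$
Thus $E\nu\le CLR+1$ for $\sigma\ge1$. Since $R(1)\le2L$ by (c), Gronwall's lemma gives $R\le CL$ and $E\nu\le CL^2$ at $\sigma=1+1/L$.

By Markov's inequality and the count of faces, some face $F$ of codimension $\nu\le CL^2$ satisfies
$$P\big(F(\sigma\xi)=F,\ \operatorname{dist}^2(\sigma\xi,\mathcal P)\le CL\big)\ge e^{-CL^3}.$$
If $\nu=0$ we are done. Otherwise let $z_0$ be the common projection on $E_F$ of the points of $F$. On the displayed event, $z_0+\sigma(\xi-\xi_F)\in\mathcal P$ and $|\sigma\xi_F-z_0|^2\le CL$. The latter property has probability at least $e^{-CL^3}$, which forces $|z_0|^2\le CL^3$.

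Let $f_\sigma$ be the density of the measure $P(\sigma\xi_F\in\cdot\,,\ \sigma\xi\in\mathcal P)$, defined by integrating over sections. It is log-concave and at most $1$. Moreover $f_\sigma(z_0)\ge e^{-CL^3}$ and $f_\sigma\ge\sigma^{-d}f_1$. Therefore
$$\int f_\sigma=d^{-\nu}\int f_\sigma\Big(\big(1-\tfrac1d\big)z_0+\tfrac zd\Big)dz\ \ge\ d^{-\nu}f_\sigma(z_0)\int f_\sigma^{1/d}\ \ge\ d^{-\nu}e^{-CL^3}\sigma^{-1}\int f_1,$$
which proves (4.1). □

***Proof of Lemma 2.2*** By the divergence theorem, $\partial_u\Gamma=-\sum_F\langle\nu_F,u\rangle f_F$. Here $f_F(y)$ is the surface integral over $F$ of the normal density $\varphi(z-y)$. By (d), $\sum_Ff_F=O(\sqrt{\log n})$. Further,
$$\nabla^2f_F(y)=\int_F\big((z-y)(z-y)^\top-I\big)\varphi(z-y)\,dz .$$
The trace norm of this matrix is $O(df_F^{1/2})$. So the facets with $f_F<n^{-C'}$ contribute $O(1)$ in total if $C'$ is large.

For any other facet, the distance from $y$ to its hyperplane is $O(\sqrt{\log n})$, and its Gaussian measure within that hyperplane is at least $n^{-C'}$. Lemma 2.1 bounds the tangential part of $\nabla^2f_F/f_F$ by $O((\log n)^4)$. The normal and mixed parts are $O(\log n)$, by the distance bound and (c). Summation finishes the proof. □

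***Proof of Proposition 2.1*** Besides independence and centering, we use only the following consequence of $(A_E)$:

(∗) In every cell the average variance is at least $c$, and the average absolute moments are bounded up to a sufficiently large order, depending on $\beta$.

*Step 1: Reduction to block sums.* The map $x\mapsto(K(u_i))_i$ has total variation $O(n)$. The vectors $\pm N^{1/2}w(x)/\rho_\pm(x)$ therefore have an $n^{-3}$-net of polynomial size, which we take symmetric if $\rho_+=\rho_-$.

Consider consecutive groups of indices with sizes of order $b$, where $B^3\le b\le N$. By $(A_D)$ each group spans a length $O(b/n)$, and an interval of that length meets $O(1)$ groups. By (2.2), the squared oscillations of $Nw_i(x)$ over the groups add up to $O((b/N)^{2\gamma-1})$. Making $N^{1/2}w(x)$ constant on each group thus changes it by $O((b/N)^\gamma)$ in Euclidean norm.

Replace each vector of the net, on every block, by its first value there. With $X_l=B^{-3/2}\sum_{i\in I_l}\varepsilon_i$ we obtain
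$$T(\varepsilon)=S(X)+O^*(N^{-\gamma}),\qquad S(y)=\max_{a\in\mathcal A}\langle a,y\rangle ,$$
and likewise for $\varepsilon^G$. The set $\mathcal A\subset\mathbb R^D$ has polynomial size. Each $a\in\mathcal A$ is supported on $O(N/B^3)$ consecutive coordinates, and
$$|a|\asymp1,\qquad \sum_l(a_l-a_{l-1})^2\lesssim N^{-2\gamma},\qquad |a-\Pi_Ma|\lesssim(M/N)^\gamma.\tag{4.2}$$
Here $\Pi_M$ averages over dyadic intervals of $M$ coordinates. The values of $M$ are $1,2,4,\dots,M_*$, where $M_*\le N/B^3<2M_*$.

Let $\bar v_l=\operatorname{var}X_l\asymp1$. Let $X^G$ have independent $N(0,\bar v_l)$ coordinates, and put $g(\mu,t)=P(S(X^G+\mu)\le t)$ and $g(t)=g(0,t)$. By (d), $g'=O(\sqrt{\log n})$, so shifts of $t$ by $O^*(N^{-\gamma})$ are harmless. It remains to show
$$P(S(X)\le t+\Lambda)=g(t)+O^*(N^{-\gamma}).\tag{4.3}$$

*Step 2: An unused coordinate.* We may assume that $a_{l_0}=0$ for some $l_0$ and all $a\in\mathcal A$. To see this, divide the coordinates into $\asymp1/h$ windows, each longer than every support interval. Assign each $a$ to the window in which its support starts. Let $\mathcal V$ be the random set of windows containing some $a$ with $\langle a,X\rangle>t+\Lambda$. For every set $\mathcal W$ of windows,
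$$1\{\mathcal V=\mathcal W\}=\sum_{\mathcal U\subset\mathcal W}(-1)^{|\mathcal W|-|\mathcal U|}\,1\{\mathcal V\subset\mathcal U\}.$$
The same identity holds for $X^G$ and the threshold $t$.

The events on the left are disjoint. By averaging, some $\mathcal W$ of size $j=\lceil1/\epsilon_0\rceil$ gives them probability $O(h^j)=O(n^{-1})$ in both models. The term $\mathcal U=\emptyset$ is the event in (4.3). Every other term is the same event for a subfamily of $\mathcal A$ that omits a window, and that subfamily does not use the last coordinate of the window. Symmetry passes to these subfamilies.

*Step 3: Creating Gaussian components.* For a cell $\iota\subset I_l$ put
$$V_\iota=B^{-1/2}\sum_{i\in\iota}(\varepsilon_i,\ \varepsilon_i^2-v_i).$$
This vector has bounded moments and contributes $B^{-1}(V_{\iota1}\mathbf e_l,\ q_lV_{\iota2})$ to $(X,\Lambda)$. Fix a large integer $J$. We construct a variable with the same moments up to order $2J$, of the form
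$$V_\iota'=U_\iota+\sigma\xi_\iota(1,\chi_\iota),\qquad\sigma=cB^{-1/4},\quad|\chi_\iota|\le C,\tag{4.4}$$
where $\xi_\iota\sim N(0,1)$ is independent of $(U_\iota,\chi_\iota)$. We allow moment errors $O(e^{-c\sqrt B})$. These are smaller than any power of $n$, so after recentering we ignore them.

Take independent copies $\varepsilon_i'$, and set $z_i=(\varepsilon_i+\varepsilon_i')/2$ and $\tau_i=|\varepsilon_i-\varepsilon_i'|/2$. Conditionally on these quantities,
$$(\varepsilon_i,\varepsilon_i^2)=(z_i,z_i^2+\tau_i^2)+r_i\tau_i(1,2z_i)$$
with independent random signs $r_i$. By (∗) and Hoeffding's inequality, with probability $1-e^{-cB}$ at least $cB$ indices of the cell satisfy $\tau_i\ge c$ and $|z_i|+\tau_i\le C$. On the exceptional event take $U_\iota=0$ and $\chi_\iota=0$.

Order these indices by their slopes $2z_i$. Remove $\lfloor\sqrt B\rfloor$ of them from each end, and repeat as long as half of them remain. There are two cases.

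Suppose some removal leaves more than half of the current range $[\chi,\chi+d_0]$. The two removed groups are then at least $d_0/2$ apart. Their sum
$$B^{-1/4}\sum r_i\tau_i\big(1,(2z_i-\chi)/d_0\big)$$
has covariance between $cI$ and $CI$, and its higher cumulants are $o(1)$. Subtract the cumulants of $c'\xi_\iota(1,0)$, for a small $c'$. The resulting moment vector is within $o(1)$ of that of a uniformly nondegenerate Gaussian law. Gaussian moment vectors lie in the interior of the convex set of moment vectors, since no nonzero nonnegative polynomial has Gaussian mean zero. So the resulting vector belongs to a probability law, which gives (4.4).

Otherwise the remaining slopes have range $O(2^{-c\sqrt B})$. Round $\lfloor\sqrt B\rfloor$ of them to a common value $\chi$ and use the same argument in one dimension.

Let $(X',\Lambda')$ be built from independent $V_\iota'$. Conditionally on the slopes, block $l$ contains an independent Gaussian summand $\sigma\xi_l(\mathbf e_l,\chi_l)$ with $|\chi_l|\le C|q_l|$. Put
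$$s_0=\max\{N^{-\gamma},\max_l|q_l|\},\qquad\omega=\max\{N^{-1/2},|q|\}.$$
With further independent standard normal variables $\zeta$ and $\zeta_l$, define
$$W=\zeta_{l_0}\mathbf e_{l_0}+\sum_{l>l_0}\zeta_l(\mathbf e_l-\mathbf e_{l-1})+\sum_{l<l_0}\zeta_l(\mathbf e_l-\mathbf e_{l+1}).$$
By (4.2) and Step 2, $\max_a|\langle a,W\rangle|\lesssim N^{-\gamma}$.

We claim that $(X+W,\Lambda+s_0\zeta)$ and $(X'+W,\Lambda'+s_0\zeta)$ are within $O(n^{-2})$ in total variation. Replace the cells one at a time, beginning with block $l_0$ and moving outwards. When a cell of a block $l>l_0$ is replaced, the remaining sum contains independent Gaussian variables along
$$(\mathbf e_l-\mathbf e_{l-1},0),\qquad(\mathbf e_{l-1},\chi_{l-1}),\qquad(0,1),$$
with standard deviations $1$, $\sigma$ and $s_0$. The second of these is present because block $l-1$ has already been replaced.

Hence the probability of any Borel set has $J$-th derivatives $O(\sigma^{-J})$ under translations along $(\mathbf e_l,0)$ and $(0,q_l)$. By Taylor's formula and the matching of moments, the replacement costs $O((\sigma B)^{-J})=O(B^{-3J/4})$. The case $l<l_0$ is symmetric, and for $l=l_0$ we use $\zeta_{l_0}$. Taking $J$ large proves the claim.

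We now remove $W$ again and drop the primes. It suffices to compare $g(t)$ with $G(0,t)$ at $s=s_0$, where
$$G(\mu,t)=P\big(S(X+\mu)\le t+\Lambda+s\zeta\big).$$

*Step 4: Bounds for derivatives.* Let $s_0\le s\le\omega$ and $\partial_l=\partial/\partial\mu_l$. Let $\kappa_{lij}$ be the joint cumulant of order $(i,j)$ of the contributions of block $l$ to $X_l$ and $\Lambda$. Then $|\kappa_{lij}|\le CB^{2-i-j}|q_l|^j$. Define
$$\mathcal K_{ij}=\sum_l\kappa_{lij}\partial_l^i\partial_t^j,\qquad \mathcal H=s^2\partial_t^2+\sum_{2\le i+j\le J}\frac{i+j}{i!\,j!}\,\mathcal K_{ij}.$$

In the coordinates $(\xi,\zeta)$ of the Gaussian summand $(\sigma\xi,\ \sigma\langle\chi,\xi\rangle+s\zeta)$, the function $G$ is a mixture of translates of functions $\Gamma$ as in Lemma 2.2. The normals $(\sigma(a-\chi),-s)$ have length at least $c\sigma$. The operators $\partial_l$ and $q_l\partial_t$ have the directions $(\mathbf e_l/\sigma,-\chi_l/s)$ and $(0,q_l/s)$, each of length $O(1/\sigma)$. The two matrices with these directions as columns have norm $\lesssim\omega/s$.

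Split the Gaussian summand into a fixed number of independent, identically distributed parts. Integration by parts on one part turns derivatives into a Hermite polynomial *weight*. We use separate parts for separate weights and keep one part for Lemma 2.2. Each derivative turned into a weight costs $O(1/\sigma)$. This is offset by a factor $1/B$ in $\kappa_{lij}$, so the exponents hidden in $\lesssim$ do not grow with $J$.

In each term of $\mathcal H$, turn all but two derivatives into weights. This represents $\mathcal H$ by second-order operators whose matrices have expected norm $\lesssim(\omega/s)^2$. Let $\mathcal T$ be the identity, or $\mathcal H$, or $\sum T_{ll'}\partial_l\partial_{l'}$ with $\|T\|\le1$. For $u\in\mathbb R^D$, Lemma 2.2 gives
$$\partial_u\mathcal TG\lesssim(\omega/s)^2\max_a|\langle a,u\rangle|,\qquad\partial_t\mathcal TG\lesssim(\omega/s)^2.\tag{4.5}$$

For the rest of this step let $s=\omega$. The covariance of the Gaussian summand then dominates $c\operatorname{diag}(\sigma^2I,\omega^2)$, so we may use a summand with this diagonal covariance. For a matrix $Q$, turn one derivative in $\sum Q_{ll'}\partial_l\partial_{l'}$ into a weight, and apply (4.5) with $u$ proportional to $Q\xi$. This gives
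$$\sum Q_{ll'}\partial_l\partial_{l'}\mathcal TG\lesssim\max_a|Q^\top a|.\tag{4.6}$$

For $\eta\in\mathbb R^D$ put
$$\mathcal D_\eta=\sum_l\eta_l\partial_l^2,\qquad\bar\eta_M=\max_l|(\Pi_M\eta)_l|,\qquad[\eta]=\max_{M\le M_*}M^{1/2}\bar\eta_M\le|\eta|.$$
With the convention $\Pi_{2M_*}=0$, the matrix $\operatorname{diag}\eta$ is the symmetric part of $\sum_MQ_M$, where
$$Q_M=(\Pi_M-\Pi_{2M})\operatorname{diag}(\eta)(\Pi_M+\Pi_{2M}).$$
Since $\|\Pi_M\operatorname{diag}(\eta)\Pi_M\|=\bar\eta_M$, we have $\|Q_M\|\le2\bar\eta_M$. By (4.2), $|Q_M^\top a|\lesssim\bar\eta_M(M/N)^\gamma$. Therefore
$$\mathcal D_\eta\mathcal TG\lesssim\sum_M\bar\eta_M(M/N)^\gamma\lesssim[\eta]N^{-1/2}.\tag{4.7}$$
In a product of two such operators, apply (4.6) to the finer scale and take $\mathcal T$ from the coarser scale. As $\gamma\le1$, this yields
$$\mathcal D_\eta\mathcal D_{\eta'}G\lesssim[\eta][\eta']\sum_{M\le M'}(MM')^{-1/2}(M/N)^\gamma\lesssim[\eta][\eta']N^{-\gamma}.\tag{4.8}$$
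The bounds (4.5)–(4.8) are uniform in $(\mu,t)$ and use only the Gaussian summand. They may therefore be combined with further weights.

*Step 5: A scaling identity.* For a bivariate $V$ with bounded moments and cumulants $\kappa_{ij}$,
$$E[V_1\Psi(V)]=\sum_{i+j<J}\frac{\kappa_{i+1,j}}{i!\,j!}E\,\partial_1^i\partial_2^j\Psi(V)+O\big(\sup|\nabla^J\Psi|\big),\tag{4.9}$$
and similarly for $V_2$. Indeed, the identity is exact for polynomials of degree below $J$, and one subtracts the Taylor polynomial of $\Psi$.

We apply (4.9) to one cell at a time, with the other cells integrated out. Their Gaussian components bound the total remainder by $O(n^C(\sigma B)^{-J})$, with $C$ independent of $J$. This is $O(n^{-2})$ for large $J$, also after applying any of the operators $\mathcal M$ used below.

Multiplying $(X,\Lambda+s\zeta)$ by $\tau$ changes $G(\mu,t)$ into $G(\mu/\tau,t/\tau)$. Differentiate at $\tau=1$ and use (4.9). If $\mathcal M$ is a homogeneous constant-coefficient differential operator of order $o$, then at $\mu=0$
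$$t\,\partial_t\mathcal MG=-(o+\mathcal H)\mathcal MG+O(n^{-2}).\tag{4.10}$$
For $t$ bounded away from zero, one factor $\partial_t$ can thus be exchanged for operators $\mathcal T$.

Take $\mathcal M=\partial_t$. By (4.5), $\partial_t^2G(0,t)\lesssim(\omega/s)^2$. Since $\partial G/\partial(s^2)=\frac12\partial_t^2G$, raising $s$ from $s_0$ to $\omega$ changes $G(0,t)$ by
$$O^*\Big(\omega^2\int_{s_0^2}^{\omega^2}\frac{du}u\Big)=O^*(N^{-1}).$$
From now on $s=\omega$.

For Gaussian $X$ and $q=0$, identity (4.10) is exact and the bounds of Step 4 hold for every $s=\omega>0$. Letting $s\downarrow0$ shows that $g$, which is smooth for $t>0$, satisfies (4.7) with $\mathcal T=1$ and also (4.8). For $t$ bounded away from zero we get in the same way
$$g''(t)\lesssim1,\qquad\partial_t\mathcal D_\eta g(0,t)\lesssim[\eta]N^{-1/2}.\tag{4.11}$$

*Step 6: Interpolation.* For $0\le\theta\le1$ define $G_\theta$ like $G$, with $X$ replaced by $\theta X+\sqrt{1-\theta^2}X^G$ and $\Lambda$ unchanged. The cells retain the form (4.4), so Steps 4 and 5 apply to $G_\theta$, with its own operator $\mathcal H$. We have $G_1=G$. By (4.11),
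$$G_0(0,t)=Eg(t+\Lambda+\omega\zeta)=g(t)+O^*(N^{-1}).$$
By (4.9),
$$\partial_\theta G_\theta=\sum_{\substack{i\ge1,\ 2\le i+j\le J\\(i,j)\ne(2,0)}}\frac{\theta^{i-1}}{(i-1)!\,j!}\,\mathcal K_{ij}G_\theta+O(n^{-2}).\tag{4.12}$$
All estimates below are at $\mu=0$. The operators in (4.12) are of two types.

- *Type I: $j=0$, $i\ge3$.* Turning $\partial_l^{i-2}$ into a weight represents $\mathcal K_{i0}$ by $\mathcal D_\eta$, with independent centered $\eta_l$. Hence $E[\eta]\lesssim1$.
- *Type II: $j\ge1$.* Write $\mathcal K_{ij}=\omega\partial_t\mathcal B_{ij}$. Since $|q|\le\omega$, the operator $\mathcal B_{ij}$ becomes a weight of $L^2$-norm $\lesssim1$. If $i\ge2$, it can also be represented by $\mathcal D_\eta$ with $E[\eta]\le E|\eta|\lesssim1$.

Every product of two of these operators, applied to $G_\theta$, is $O^*(N^{-\gamma})$. For two of type I this is (4.8). For one of each type, (4.10) and (4.7) give $O^*(\omega N^{-1/2})$. For two of type II, (4.10) and (4.5) give $O^*(\omega^2)$.

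Next we bound single operators. For $i\ge4$, independent random signs $r_l$ give
$$\mathcal K_{i0}=E\Big(\sum_lr_l\kappa_{li0}\partial_l^{i-2}\Big)\mathcal D_r,$$
so (4.8) applies. For $i\ge2$ and $j\ge1$, (4.10) and (4.7) give $O^*(\omega N^{-1/2})$. For $i=1$ and $j\ge2$, the operator is $\omega^2\partial_t^2$ times a weight, and (4.10) and (4.5) give $O^*(\omega^2)$.

Only $\mathcal K_{30}$ and $\mathcal K_{11}$ remain. Their coefficients vanish if all third moments vanish. If instead $\mathcal A$ is symmetric, then $G_0$ is even in $\mu$, so $\mathcal K_{30}G_0=\mathcal K_{11}G_0=0$ at $\mu=0$. By (4.12) and the bound for products, the $\theta$-derivatives of $\mathcal K_{30}G_\theta$ and $\mathcal K_{11}G_\theta$ are $O^*(N^{-\gamma})$. In either case every term of (4.12) is $O^*(N^{-\gamma})$, and (4.3) follows. □

***Proof of Proposition 2.2*** The fitting errors $d_i=\varepsilon_i-\hat\varepsilon_i$ satisfy $\max|d_i|\lesssim N^{-1/2}$. With high probability, therefore, the conditional law of $\varepsilon^*$ satisfies (∗). Its block variances are $\bar v+\eta$, where $\max|\eta_l|=o(1)$ and $\eta=\eta'+\eta''$ with
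$$\eta_l'=B^{-3}\sum_{i\in I_l}(\varepsilon_i^2-v_i),\qquad\eta_l''=B^{-3}\sum_{i\in I_l}(d_i^2-2\varepsilon_id_i).$$
We have $[\eta']\lesssim1$. For an interval $I$ of $O(N)$ indices, (2.1) shows that $\sum_{i\in I}\varepsilon_id_i$ has mean $O(|I|/N)$ and deviates from it by $O^*((|I|/N)^{1/2})$. Hence $[\eta'']\lesssim N^{-1/2}$.

The quantile $t_0$ is bounded away from zero, and $g(t_0)=1-\alpha+O^*(N^{-\gamma})$. The function $g$ is log-concave by (a), and $g(C\sqrt{\log n})\ge1-\alpha/2$. Consequently
$$g'(t_0)\ge c(\log n)^{-1/2}.\tag{4.13}$$

Put $\Lambda=-\mathcal D_{\eta'}g(0,t_0)/(2g'(t_0))$. This has the form (2.3). Indeed, (4.7) and $[\eta]\le|\eta|$ give $|q|\lesssim N^{-1/2}$ by duality. Taking $\eta=\mathbf e_l$ in (4.7) gives $q_l\lesssim\sum_MM^{-1}(M/N)^\gamma\lesssim N^{-\gamma}$.

Apply the preceding proof conditionally, with $q=0$. Differentiating $g$ with respect to the variances in direction $\eta$ gives $\frac12\mathcal D_\eta g$. Taylor's formula, (4.7), (4.8) and (4.11) then show that, for $|z|\le t_0/2$,
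$$P^*(T(\varepsilon^*)\le t_0+z)=1-\alpha+g'(t_0)(z-\Lambda)+O^*(N^{-\gamma}+z^2).$$
Since $\Lambda\lesssim N^{-1/2}$, the assertion follows from (4.13) with $z=\Lambda\pm\Delta$. □

***Proof of Theorem 2.1*** Let $b_n=N^{1/2}\sup_x|E\hat m(x)-m(x)|$. We may assume $b_n\sqrt{\log n}\le1$. Take $\rho_\pm=1$. By Proposition 2.2, up to $O(n^{-2})$ the probability $\pi_n$ lies between the two values
$$P\big(T(\varepsilon)\le t_0+\Lambda\pm(\Delta+b_n)\big).$$
By Proposition 2.1 and $g'=O(\sqrt{\log n})$, both equal $1-\alpha+O^*(N^{-\gamma})+O(b_n\sqrt{\log n})$. Choose $\beta$ small and $\gamma$ close to $\gamma(K)$. □

***Proof of Theorem 3.1*** We first add one narrow peak to a fixed Lipschitz kernel $K^\flat$ satisfying $(A_K)$. Let $\gamma'\in[1/2,1)$ and $\tau=N^{-\gamma'}/\log n$, and consider
$$K(u)=K^\flat(u)+\tau N^{1/2}(1-2N|u|)_++K^\sharp(u),$$
where $0\le K^\sharp\le n^{-10}$ is supported in $[-1,1]$. We claim that for all large $n$, uniformly in $K^\sharp$,
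$$\pi_n\ge1-\alpha+N^{-\gamma'}(\log n)^{-2}.\tag{4.14}$$

Define $Z_e$ with the kernel $K^\flat$. Let $\ell(x)$ be the first diagonal entry of the inverse of its normalized local design matrix. Then $0<\ell_-\le\ell\le\ell_+<\infty$, and $\ell$ has Lipschitz constant $O(1/h)$. Let $x_{i(x)}$ be the design point nearest to $x$. The peak changes the kernel weight of this observation only, and the fitted coefficients are $O^*(N^{-1/2})$. For $e=\varepsilon$ and $e=\varepsilon^*$, the normal equations therefore give
$$N^{1/2}\sum_iw_i(x)e_i=Z_e(x)+\tau\ell(x)\big(1-2n|x-x_{i(x)}|\big)_+e_{i(x)}+O^*(N^{-1}),$$
uniformly in $x$. With $f_\pm=A_\pm\tau\ell$ it follows that
$$N^{1/2}\sup|\hat m|\le\sup_x\max_\pm\big(\pm Z_\varepsilon(x)+f_\pm(x)\big)+O^*(N^{-1}).\tag{4.15}$$

Fix a small $\epsilon>0$ and put $f=(A_+-\epsilon)\tau\ell$. With high probability every cell contains at least $cB$ residuals exceeding $A_+-\epsilon$. With high conditional probability, each cell then contains a bootstrap error at least $A_+-\epsilon$ and another at most $-(A_+-\epsilon)$. The functions $Z_{\varepsilon^*}$ and $\ell$ vary by $O^*(N^{-1})$ over a distance $O(B/n)$. Hence
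$$N^{1/2}\sup_x\Big|\sum_iw_i(x)\varepsilon_i^*\Big|\ge\sup_x\big(|Z_{\varepsilon^*}(x)|+f(x)\big)-O^*(N^{-1}).\tag{4.16}$$

Write $Z=Z_{\varepsilon^G}$, and let $t_0$ be the $(1-\alpha)$-quantile of $\sup(|Z|+f)$. It is also the quantile of $\sup|Z|/\rho$ for the profile $\rho=1-f/t_0$. For $t-t_0\lesssim N^{-1/2}$ we have $t\rho=t-f+O^*(N^{-1})$, and similarly for $\rho_\pm=1-f_\pm/t_0$.

Apply Proposition 2.2 to $K^\flat$, with exponent $1$ and profile $\rho$. Together with (4.16) it gives $N^{1/2}t_\alpha^*\ge t_0+\Lambda-O^*(N^{-1})$. Since the third moments vanish, Proposition 2.1 applies with the profiles $\rho_\pm$. By (4.15),
$$\pi_n\ge P\big(Z+f_+\le t_0\text{ and }-Z+f_-\le t_0\text{ on }[0,1]\big)-O^*(N^{-1}).$$

Put $e_1=\epsilon\tau\ell_+$ and $e_2=(A_+-A_--\epsilon)\tau\ell_-$. For small $\epsilon$ we have $e_2-e_1\ge c\tau$. The last event contains
$$\Big\{\sup\big(|Z+\tfrac12(e_1+e_2)|+f\big)\le t_0+\tfrac12(e_2-e_1)\Big\}.$$
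Because the weights sum to one, the constant added to $Z$ corresponds to a shift $y$ of the standardized Gaussian errors with $|y|^2=O(\tau^2/h)$. Such a shift multiplies the probability of a symmetric set by at least $e^{-|y|^2/2}$, as one sees by averaging the likelihood ratios for $\pm y$. Log-concavity, as in (4.13), now gives
$$\pi_n\ge1-\alpha+c\tau(\log n)^{-1/2}-O(\tau^2/h)-O^*(N^{-1}).$$
As $\lambda<1/3$, the ratio $\tau/h$ tends to zero at a polynomial rate. Taking $\beta$ small proves (4.14).

Now let $\gamma_j=\gamma$ if $\gamma<1$, and $\gamma_j=j/(j+1)$ if $\gamma=1$. Starting from $K_0(u)=(1-|u|)_+$ and $n_0=1$, define
$$K_j(u)=K_{j-1}(u)+\frac{N_j^{1/2-\gamma_j}}{\log n_j}(1-2N_j|u|)_+,\qquad N_j=n_j^{1-\lambda}.$$
Choose $n_j$ so large that $1/\log n_j\le2^{-j}n_{j-1}^{-10}$ and that (4.14) holds with $K^\flat=K_{j-1}$ and $\gamma'=\gamma_j$, for both kinds of multipliers. The uniform limit $K$ is continuous, symmetric and unimodal, and $0\le K-K_j\le n_j^{-10}$. So (4.14) holds for $K$ at every $n_j$.

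The expression in (2.2) is a seminorm. At an exponent $\tilde\gamma\in[1/2,1]$, its value for the $j$-th peak is $O(N_j^{\tilde\gamma-\gamma_j}/\log n_j)$. Summing gives $\gamma(K)\ge\gamma$. A strictly larger index would contradict Theorem 2.1. □

***Proof of Theorem 3.2*** Fix a continuous kernel $K^\flat\ge(1-|u|)_+$ supported in $[-1,1]$, and a small $\vartheta>0$. Given $n$, let $L=\lfloor N/2\rfloor$. Assign distinct numbers $y_A\in(0,1)$ to the subsets $A$ of $\{-L,\dots,L-1\}$. Choose a continuous $H:\mathbb R\to[0,1]$, supported in $[-L/N,L/N]$, with
$$H\big((j+y_A)/N\big)=1\{j\in A\},\qquad -L\le j<L.$$
Consider $K=K^\flat+\vartheta H+K^\sharp$, with $K^\sharp$ as in the preceding proof.

Let $x$ range over $[i_0/n,(i_0+1)/n]$, and put $I=\{1\le i\le n:-L\le i_0-i<L\}$. The vector $(H(u_i))_{i\in I}$ visits every vertex of the unit cube. For $e=\varepsilon$ and $e=\varepsilon^*$ we have $\sup_x|\sum K^\flat(u_i)e_i|=o_P(N)$, by uniform approximation of $K^\flat$ with step functions. With $\Sigma=\sum_iK^\flat((i_0-i)/N)\ge cN$ it follows that, uniformly in $i_0$,
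$$\sup_x\Big|\sum_iw_i(x)e_i\Big|=\frac\vartheta\Sigma\max\Big\{\sum_{i\in I}e_i^+,\sum_{i\in I}e_i^-\Big\}\big(1+O(\vartheta)+o_P(1)\big).$$
The constant in $O(\vartheta)$ is absolute.

For $e=\varepsilon$ the maximum is $|I|(1/2+o_P(1))$. In particular $|\hat\varepsilon_i|=1+O(\vartheta)+o_P(1)$. For $e=\varepsilon^*$ the maximum is therefore $|I|((2\pi)^{-1/2}+O(\vartheta)+o_P(1))$. Maximizing over $i_0$ gives
$$t_\alpha^*\big/\sup|\hat m|=\sqrt{2/\pi}+O(\vartheta)+o_P(1).$$
Thus $\pi_n\to0$, uniformly in $K^\sharp$, whenever $\vartheta$ is at most an absolute constant $\vartheta_0$.

Start with the triangular kernel and $n_0=1$, and add such perturbations successively. At stage $j$ take $\vartheta_j=\vartheta_02^{-j}n_{j-1}^{-10}$, and then choose $n_j>n_{j-1}$ so large that the coverage is at most $1/j$ for every admissible $K^\sharp$. The uniform limit is continuous and satisfies $\pi_{n_j}\le1/j$. □
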